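\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Global Convergence of Deep Linear Networks\\ from Almost Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lin and Zhang \cite{CLZ} determined the limit of gradient flow for deep linear networks with a one-neuron layer, whitened data and balanced initialization. We prove global convergence without these assumptions. For every depth, all widths and every data set, gradient flow on the quadratic loss converges exponentially fast to a global minimizer from almost every initialization. This proves the overfitting conjecture of Chitour, Liao and Couillet. For full-rank inputs, we also find the limit of almost every balanced trajectory of any rank, where the sign of a determinant is the only obstruction. Both results follow from a new avoidance theorem for degenerate critical points, whose proof relies on the recent non-oscillation theorem for analytic gradient trajectories.
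\end{abstract}

\section{Introduction}
Deep linear networks are a standard model for studying how gradient methods cope with the non-convexity caused by depth. Under the quadratic loss, all their local minima are global \cite{Kaw,Zha}. With three or more layers, however, they have saddle points at which the Hessian is positive semidefinite. The usual stable manifold argument \cite{Lee} does not prevent these non-strict saddles from attracting a set of positive measure.

\textbf{Analysis from favorable initialization.}
Many works keep the trajectory away from the saddles by a choice of starting point. Linear rates are known under identity initialization \cite{BHL}, a deficiency margin \cite{ACGH}, large width \cite{DH}, or a suitable imbalance between the layers \cite{MVM}. Small random initialization has been treated for scalar output \cite{EC}, and for four layers under conditions on the target \cite{Luo}.

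\textbf{Analysis from general initialization.}
Chitour et al.\ \cite{CLC} conjectured that, at every depth and for almost all data, almost every trajectory converges to a global minimizer. They proved this for two layers. Bah et al.\ \cite{Bah} showed at every depth that almost every limit is optimal among matrices of its own rank, which leaves open whether that rank is too small. For balanced networks with a one-neuron layer and whitened data, Eftekhari \cite{Eft} excluded the loss of rank on an explicit region. Chen et al.\ \cite{CLZ} then classified all trajectories in that setting, for targets with distinct nonzero singular values, and asked about networks without a one-neuron layer.

In this work we treat \textbf{arbitrary depth, widths and data}.

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{Global convergence.} Almost every trajectory converges to a global minimizer (Theorem \ref{thm:main}). This gives the conjecture of \cite{CLC} for all data, including rank-deficient data.
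\item \textbf{Balanced initialization.} Balanced points form a null set, so they need their own statement. For full-rank inputs, we identify the limit of almost every balanced trajectory of each rank (Theorem \ref{thm:bal}).
\item \textbf{Convergence rate.} Almost every trajectory converges exponentially, even when the set of minimizers has singularities (Theorem \ref{thm:rate}).
\item \textbf{Avoidance of degenerate saddles.} For any polynomial objective, the negative curvature along almost every convergent trajectory is $o(1/t)$ (Theorem \ref{thm:avoid}).
\end{itemize}
These results use the non-oscillation theorem of the December 2026 preprint \cite{NO} (see also \cite{NO2}), which we quote as Theorem \ref{thm:no} and do not reprove. Unlike the rank-one classification in \cite{CLZ}, they give no equations for the exceptional initializations.

\subsection{Additional Related Work}
\textbf{Non-strict saddles.}
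The non-strict saddles of linear networks are classified for generic data in \cite{AMG}. The closest avoidance theorem is due to Achour, Hryniewicz and Westdickenberg \cite{AHW}, who blow up the saddle. They require the leading Taylor form to have isolated critical points on the sphere, and we need no such condition. The determinant obstruction for balanced flows appears in \cite{RC,Luo}.

\textbf{Geometric tools.}
Non-oscillation is a strong form of Thom's gradient conjecture; see \cite{KMP}. We combine it with quasi-convex decompositions \cite{Kur,KP}, a classical invariant cone argument, and a comparison of expansion with entropy in the spirit of \cite{Yom}. The weights in Appendix \ref{app:aux} are modeled on the Newton polygon of a linear differential equation. The interval decomposition in Appendix \ref{app:slow} was applied to linear networks in \cite{LR}.

\subsection{Organization}
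Section \ref{sec:pre} fixes the setting. Section \ref{sec:conv} identifies the limits of trajectories and gives examples, Section \ref{sec:rate} gives the rate, and Section \ref{sec:con} concludes. Quoted results and the longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
Let $N\ge2$, let $\theta=(W_1,\dots,W_N)\in\R^n$ with $W_i\in\R^{d_i\times d_{i-1}}$, and put $r=\min_{0\le i\le N}d_i$. For arbitrary data matrices $X,Y$ we study
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla L(\theta),\qquad L(\theta)=\ell(W):=\tfrac12\norm{WX-Y}^2,\qquad W=W_N\cdots W_1 .
\end{equation}
Every trajectory converges to a critical point $\theta^*$ (Theorem \ref{thm:known}).

\paragraph{Notation.}
Norms without a subscript are Euclidean or Frobenius, and a star marks a value at $\theta^*$. We write $s_j(\cdot)$ for the $j$-th largest singular value, $\cM_k$ for the manifold of $d_N\times d_0$ matrices of rank $k$, and $\nabla^2L[\delta]$ for the Hessian as a quadratic form. On a manifold, ``almost every'' refers to Lebesgue measure in charts. Along a trajectory we put
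\[
\rho=\norm{\theta-\theta^*},\qquad g=\norm{\nabla L(\theta)},\qquad h=\max\{0,-\lambda_{\min}(\nabla^2L(\theta))\},\qquad \cD=t\frac{d}{dt}.
\]

Let $R=\nabla\ell(W)$. Since $RW^\top=(\nabla_{W_N}L)W_N^\top$ and $W^\top R=W_1^\top\nabla_{W_1}L$, we have
\begin{equation}\label{eq:RW}
RW^\top=O(g),\qquad W^\top R=O(g).
\end{equation}
Both products vanish at $\theta^*$. Hence $W^*$ is a critical point of $\ell$ on $\cM_k$, where $k=\rank W^*$.

A point is \emph{balanced} if $W_iW_i^\top=W_{i+1}^\top W_{i+1}$ for all $i<N$. The balanced points with $\rank W=q$ are those of the form
\begin{equation}\label{eq:bal}
W_i=O_iPO_{i-1}^\top,\qquad O_i\in\R^{d_i\times q},\quad O_i^\top O_i=I,\quad P=P^\top\succ0 .
\end{equation}
The parameters are unique up to $(O_iQ,Q^\top PQ)$ with $Q$ orthogonal, and locally they can be recovered smoothly from $\theta$. So these points form a smooth semialgebraic submanifold $\cB_q$, and $\theta\mapsto W=O_NP^NO_0^\top$ is a submersion of $\cB_q$ onto $\cM_q$.

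A \emph{Hardy field} is a field of germs of real functions at $t=+\infty$ that is closed under differentiation. Non-oscillation enters our proofs only through the next proposition.

\begin{prop}\label{prop:base}
Let $L$ be any polynomial and let $\theta(t)$ be a convergent trajectory of its gradient flow. There is a real closed Hardy field $\cK$ containing $t$ and every continuous semialgebraic function of $\theta(t)$. Moreover:
\begin{itemize}
\item[1)] Every $f\in\cK$ has a limit in $[-\infty,+\infty]$.
\item[2)] If $f\in\cK$ is bounded, then $\cD^jf\to0$ for all $j\ge1$. In particular $g=o(1/t)$.
\item[3)] If $f\in\cK$ and $t^{-C}\le|f|\le t^C$, then $\cD f/f$ has a finite limit and $\cD^jf=O(|f|)$ for all $j$.
\item[4)] Either $t\rho\to0$, or $g=\Theta(\rho/t)$, $g=O(\rho^2)$ and $L-L^*=\Omega(\rho g)$.
\end{itemize}
\end{prop}

\section{Convergent Behavior of Trajectories}\label{sec:conv}
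\subsection{Curvature along Almost Every Trajectory}
The strict saddle theorem constrains the Hessian at the limit. The following theorem constrains it along the way, at the scale $1/t$.

\begin{thm}\label{thm:avoid}
Let $L$ be a polynomial on $\R^n$. Let $\cB$ and $\cC$ be smooth embedded submanifolds, with $\cB$ semialgebraic and invariant under gradient flow. Outside a null subset of $\cB$, every trajectory that starts in $\cB$ and converges to a point $\theta^*\in\cC$ has the following property. If $t_j\to\infty$, $\delta_j\in T_{\theta(t_j)}\cB$ and $\delta_j\to\delta$, then
\[
\liminf_{j\to\infty}\ t_j\,\nabla^2L(\theta(t_j))[\delta_j]\ \ge\ 0,
\]
and the inequality is strict unless $\delta\in T_{\theta^*}\cC$.
\end{thm}

The limit need not belong to $\cB$. The proof, in Appendix \ref{app:avoid}, shows that negative curvature of order $1/t$ separates trajectories by a power of $t$. The main difficulty is that the Hessian between two trajectories may be very different from the Hessian on either of them.

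\subsection{Convergence for Almost All Initializations}
For linear networks, slow convergence forces the negative curvature that Theorem \ref{thm:avoid} excludes.

\begin{lemma}\label{lem:slow}
For every trajectory of Eq.~\eqref{eq:flow}, if $th\to0$, then $t\rho\to0$.
\end{lemma}

Call a critical point \emph{regular} if its Hessian is positive semidefinite and the kernel of the Hessian is the tangent space of a smooth manifold of critical points through it. Taylor expansion in the normal directions shows that a regular point is a local minimizer.

\begin{thm}[Main theorem]\label{thm:main}
For every $N\ge2$, all widths $d_0,\dots,d_N$ and all $X,Y$, the flow in Eq.~\eqref{eq:flow} converges to a regular global minimizer of $L$ from Lebesgue-almost every $\theta(0)\in\R^n$.
\end{thm}

\begin{proof}
\textbf{Step 1.} The critical set of $L$ is algebraic, so it is a finite union of smooth submanifolds. Apply Theorem \ref{thm:avoid} with $\cB=\R^n$ to each of them and discard the resulting null sets. Take a remaining trajectory, and let $\cC$ be a submanifold in this union that contains its limit.

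\textbf{Step 2.} Choosing for $\delta_j$ unit eigenvectors of the smallest eigenvalue gives $th\to0$. Hence $\nabla^2L(\theta^*)\succeq0$, and $t\rho\to0$ by Lemma \ref{lem:slow}.

\textbf{Step 3.} If $\delta\in\ker\nabla^2L(\theta^*)$, then $t\nabla^2L(\theta(t))[\delta]=O(t\rho)\to0$. Theorem \ref{thm:avoid} gives $\delta\in T_{\theta^*}\cC$. The reverse inclusion holds because $\cC$ consists of critical points. So $\theta^*$ is regular, hence a local minimizer, and hence a global one by Theorem \ref{thm:known}.
\end{proof}

\begin{remark}
The theorem covers every random initialization that has a density, for example Gaussian weights of any positive variance.
\end{remark}

\subsection{Convergence for Almost All Balanced Initializations}
We return to the initialization used in \cite{Eft,CLZ}, now with any rank and any target.

\begin{thm}\label{thm:bal}
Let $XX^\top$ be invertible and $1\le q\le r$. For almost every $W(0)\in\cM_q$ and every balanced factorization of $W(0)$, the following holds.
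\begin{itemize}
\item[(I)] If $d_0=d_N=q$ and $\det W(0)\cdot\det(YX^\top)<0$, then $W^*$ minimizes $\ell$ among matrices of rank at most $q-1$.
\item[(II)] Otherwise, $W^*$ minimizes $\ell$ among matrices of rank at most $q$. For $q=r$, the limit is thus a global minimizer of $L$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem \ref{thm:known}, $\cB_q$ is invariant and $W(t)$ depends only on $W(0)$. So it suffices to treat almost every point of $\cB_q$. Apply Theorem \ref{thm:avoid} with $\cB=\cB_q$ and $\cC=\{\theta:\rank W_i=k\text{ for all }i\}$, for each $k\le q$. Take a trajectory outside the null sets and let $k=\rank W^*$. Write $\theta(t)$ as in Eq.~\eqref{eq:bal}, with $P$ diagonal and its entries non-increasing. We work along a sequence of times on which all bounded quantities below converge.

\textbf{Step 1: $W^*$ minimizes $\ell$ on $\cM_k$.}
For skew matrices $A_0,A_N$ and a symmetric $k\times k$ matrix $E$, replace $O_0,O_N,P$ by $e^{sA_0}O_0$, $e^{sA_N}O_N$, $P+s\diag(E,0)$. This gives curves in $\cB_q$ whose velocities $\delta_j$ at $s=0$ converge to some $\delta$. The product along the limiting curve lies in $\cM_k$, and its velocity can be any vector of $T_{W^*}\cM_k$. If $W^*$ were not a minimizer, Theorem \ref{thm:known} would give a choice with $\nabla^2L(\theta^*)[\delta]<0$. This contradicts Theorem \ref{thm:avoid}.

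\textbf{Step 2: if $k<q$ and $R^*\ne0$, then $d_0=d_N=k+1$.}
Let $\sigma=s_{k+1}(W)$, which is positive and tends to $0$. Let $u,w,v$ be the $(k+1)$-th columns of $O_N,O_{N-1},O_0$.

Suppose first that $t\sigma^{2-2/N}$ is bounded away from zero. The gradients of the two end layers give
\[
\sigma^{1-1/N}\max\{\norm{Rv},\norm{R^\top u}\}\le g=o(1/t),
\]
so $Rv\to0$ and $R^\top u\to0$. Together with Eq.~\eqref{eq:RW}, this lets us choose unit vectors $a,b$, orthogonal to the first $k+1$ columns of $O_N$ and $O_0$ respectively, with $a^\top Rb\to-s_1(R^*)$. Let $\delta_j$ have last layer $\sigma^{-1/N}(au^\top-ua^\top)W_N$, first layer $\sigma^{-1/N}W_1(vb^\top-bv^\top)$, and all other layers zero. These vectors are bounded and tangent to $\cB_q$. Since $|a^\top Wb|\le\sigma$,
\[
\nabla^2L[\delta_j]=2\sigma^{-2/N}\ip{R}{\sigma ab^\top+(a^\top Wb)uv^\top}+O(\sigma^{2-2/N})
=-2\sigma^{1-2/N}\big(s_1(R^*)+o(1)\big).
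\]
Multiplied by $t$, this tends to $-\infty$, contradicting Theorem \ref{thm:avoid}.

We may therefore assume $t\sigma^{2-2/N}\to0$. If $d_N\ge k+2$, take any unit vector $a$ orthogonal to the first $k+1$ columns of $O_N$, and keep only the last layer of $\delta_j$. Then $t\nabla^2L[\delta_j]=O(t\sigma^{2-2/N})\to0$. The last layer $\Delta$ of the limit $\delta$ satisfies $a^\top\Delta w=1$, whereas $a^\top W_N^*=0$ and $W_N^*w=0$ in the limit. So $\delta\notin T_{\theta^*}\cC$, which is again a contradiction. The case $d_0\ge k+2$ is symmetric.

\textbf{Step 3: the determinant.}
If $k=q$ or $R^*=0$, then $W^*$ is optimal among matrices of rank at most $q$. Under the hypothesis of (I) this is impossible: the optimum is $W_{\rm LS}=YX^\top(XX^\top)^{-1}$, and $\det W(t)$ keeps its sign.

In the remaining case, $d_0=d_N=q=k+1$ and $R^*=c\,uv^\top$ with $c\ne0$, where $u,v$ are now the limit vectors. We have $\dot\sigma=-N\sigma^{2-2/N}u^\top Rv$ \cite[Theorem 3]{ACHL}, and $|u^\top Rv|\to|c|$ along the whole trajectory. So $\sigma\to0$ forces $c>0$. In the limit bases $O_N,O_0$, the matrix $W_{\rm LS}=W^*-R^*(XX^\top)^{-1}$ is triangular, with $k$ positive diagonal entries and one negative one. Hence $\det W_{\rm LS}$ and $\det W(t)$ have opposite signs. This is the hypothesis of (I), and Step 1 gives its conclusion.
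\end{proof}

\subsection{Some Examples}
\paragraph{Example 1.}
Take $r=1$, whitened data and a target with distinct nonzero singular values and top singular vectors $u_1,v_1$. By \cite{CLZ}, a balanced trajectory from $W(0)=s\,uv^\top$, $s>0$, reaches the global minimizer exactly when $u_1^\top u+v_1^\top v\ne0$. This fails on a set of positive measure only if $d_0=d_N=1$, in agreement with Theorem \ref{thm:bal}.

\paragraph{Example 2.}
For $L=\frac12(w_1w_2w_3+1)^2$, the trajectories with $w_1=w_2=w_3>0$ satisfy $w_i\sim1/t$ and converge to a saddle with zero Hessian. They fill an open subset of $\cB_1$. Along them $th\to1$, so Theorem \ref{thm:avoid} detects that they are exceptional in $\R^3$.

\paragraph{Example 3.}
For $L=\frac12w_1^2w_2^2$, the trajectories with $w_1=w_2\ne0$ approach a global minimizer at the rate $t^{-1/2}$. So exponential convergence can fail even when the limit is optimal.

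\section{Convergence Rates to Global Minimizers}\label{sec:rate}
\begin{thm}\label{thm:rate}
In the setting of Theorem \ref{thm:main}, let $X\ne0$. For almost every $\theta(0)$,
\[
\norm{\theta(t)-\theta^*}=O(e^{-\lambda t}),\qquad L(\theta(t))-\min L=O(e^{-2\lambda t}),
\]
where $\lambda>0$ is the smallest nonzero eigenvalue of $\nabla^2L(\theta^*)$.
\end{thm}

\begin{proof}
The limit is regular, and its Hessian is nonzero because $L$ is not constant. Let $\bar\theta$ be the point of the critical manifold nearest to $\theta$, and put $y=\theta-\bar\theta$ and $H=\nabla^2L(\bar\theta)$. On the normal space, $H$ has eigenvalues at least $\lambda-O(\rho)$. Also $L-L^*=\frac12y^\top Hy\,(1+O(\rho))$ and $g^2=\norm{Hy}^2(1+O(\rho))$. Hence
\[
2(\lambda-C\rho)(L-L^*)\le g^2\le C(L-L^*).
\]
Since $\dot L=-g^2$ and $\rho(t)\le\int_t^\infty g$, all three quantities $L-L^*$, $g$, $\rho$ decay exponentially. Then $\rho$ is integrable, and the same inequalities give the stated exponents.
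\end{proof}

\begin{remark}
The constants depend on the initialization. They cannot be uniform, because a trajectory that starts near a saddle stays near it for a long time.
\end{remark}

\section{Conclusion}\label{sec:con}
We have shown that the non-strict saddles of a deep linear network attract only a null set, whatever the architecture and the data. Within the balanced manifolds, the only generic failure comes from the sign of a determinant. Our argument does not cover gradient descent with a fixed step, and it does not bound the time spent near saddles.

\appendix
\section{Auxiliary Results}
\subsection{Previous Results}
\begin{thm}[Non-oscillation \cite{NO}]\label{thm:no}
Let a gradient trajectory $\gamma(t)$ of a real analytic function converge to $p$. For every real analytic germ $H$ at $p$, the sign of $H(\gamma(t))$, taken in $\{-1,0,1\}$, is eventually constant.
\end{thm}

\begin{thm}[Quasi-convex decomposition with parameters \cite{Kur,KP}]\label{thm:qc}
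For each $d$ there is a constant $M$ with the following property. Every semialgebraic set in $\R^p\times\R^d$ has a finite semialgebraic partition such that any two points $z,z'$ of one piece, over the same parameter in $\R^p$, are joined in that fiber of the piece by a path of length at most $M\norm{z-z'}$.
\end{thm}

\begin{thm}[Linear networks]\label{thm:known}
For Eq.~\eqref{eq:flow}, every trajectory converges to a critical point \cite[Theorem 5]{Bah}, and every local minimizer is global \cite{Zha}. If $XX^\top$ is invertible, then:
\begin{itemize}
\item every critical point of $\ell$ on $\cM_k$ is a global minimizer on $\cM_k$ or has a direction of negative curvature in $\cM_k$ \cite[Proposition 33]{Bah};
\item the flow preserves $\cB_q$, and on $\cB_q$ the path $W(t)$ is determined by $W(0)$ \cite{ACH,Bah,Eft}.
\end{itemize}
\end{thm}

Convergence is stated in \cite{Bah} for invertible $XX^\top$. The general case follows by rotating the inputs so that the redundant rows of $X$ vanish, since the corresponding columns of $W_1$ do not move.

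We also use three classical facts.
\begin{itemize}
\item (\L ojasiewicz; see \cite[Section 1]{KMP}.) Each critical point of a polynomial has a neighborhood and an exponent $\alpha>0$ such that trajectories with limit in this neighborhood satisfy $\rho\le t^{-\alpha}$ for large $t$.
\item (See \cite{Ros}.) The continuous germs that are algebraic over a Hardy field form a real closed Hardy field.
\item (Interval decomposition \cite{Gab}.) A chain of linear maps between finite-dimensional spaces $V_0\to\dots\to V_N$ admits bases that together form a disjoint union of \emph{strings}. A string is a sequence $f_p\mapsto f_{p+1}\mapsto\dots\mapsto f_{p'}$ with $f_i\in V_i$, where $f_{p'}\mapsto0$ if $p'<N$.
\end{itemize}

\subsection{Auxiliary Lemmas}\label{app:aux}
Let $L$ and $\cB$ be as in Theorem \ref{thm:avoid}, with $m=\dim\cB$. Fix a convergent trajectory in $\cB$. The orthogonal projector onto $T_{\theta(t)}\cB$ has entries in $\cK$, and the spectral theorem holds over any real closed field. So the form $t\nabla^2L$ on $T_{\theta(t)}\cB$ has an orthonormal eigenbasis $o_1,\dots,o_m$ and eigenvalues $\Lambda_1,\dots,\Lambda_m=O(t)$, all defined over $\cK$. Put $e_i=\lim o_i$.

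Sort the eigenvalues by order of growth. This gives scales $\omega_0=1,\omega_1,\dots,\omega_s$ with $\omega_{j+1}/\omega_j\to\infty$, where each $\omega_j$ with $j\ge1$ is one of the $|\Lambda_i|$. It also gives levels $a(i)\in\{0,\dots,s\}$ such that
\[
\Lambda_i/\omega_{a(i)}\to\mu_i\in\R,\qquad \mu_i\ne0\ \text{ if }a(i)\ge1 .
\]
We fix these choices for each trajectory and call $(\theta^*,a,e,\mu)$ its \emph{datum}. Its \emph{weights} are $\pi_0=1$ and $\pi_{j+1}=\pi_j\omega_j$ for $0\le j\le s$.

Define polynomial maps $F_0(t,\theta)=\theta$ and $F_{j+1}=t(\partial_tF_j-D_\theta F_j\,\nabla L)$. Then $F_j(t,\theta(t))=\cD^j\theta(t)$ on every trajectory. For a positive vector $p=(p_0,\dots,p_{s+1})$, the map
\[
G_{t,p}(\theta)=\big(F_j(t,\theta)/p_j\big)_{0\le j\le s+1}\in(\R^n)^{s+2}
\]
is an embedding. Let $\T_t$ be the tangent space of $G_{t,\pi(t)}(\cB)$ at the image of $\theta(t)$. Let $b_i\in(\R^n)^{s+2}$ have $e_i$ in slot $a(i)$, $-\mu_ie_i$ in slot $a(i)+1$, and zeros elsewhere. Put $\T=\operatorname{span}\{b_1,\dots,b_m\}$.

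\begin{lemma}[Tangent spaces]\label{lem:tan}
$\T_t\to\T$ as $t\to\infty$.
\end{lemma}

\begin{proof}
A unit vector of $\T_t$ has the form $z=(\cD^jv(t)/\pi_j)_j$, where $v$ solves $\dot v=-\nabla^2L\,v$ and is tangent to $\cB$. All estimates below are taken at time $t$ and are uniform in $z$. The coordinates $w_i=\ip{o_i}{v}$ satisfy
\[
\cD w_i+\Lambda_iw_i=\ip{\cD o_i}{v}.
\]
We have $\norm{\cD^jv}\le\pi_j$, the weights are non-decreasing in $j$, and $\cD^jo_i\to0$ for $j\ge1$. So Leibniz's rule gives
\[
\cD^jw_i=O(\pi_j),\qquad \cD^jv=\sum_i(\cD^jw_i)e_i+o(\pi_j)\qquad(j\le s+1).
\]
Fix $i$ and write $a=a(i)$. By Proposition \ref{prop:base}, every $\cD^l\Lambda_i$ is $O(\omega_a)$. Differentiating the equation for $w_i$ a total of $j\le s$ times gives
\[
\cD^{j+1}w_i+\Lambda_i\cD^jw_i=O(\omega_a)\sum_{l<j}|\cD^lw_i|+o(\pi_j).
\]
\begin{itemize}
\item For $j<a$, divide by $\Lambda_i$ and use $\pi_{j+1}/\omega_a=o(\pi_j)$. Induction on $j$ gives $\cD^jw_i=o(\pi_j)$.
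\item For $j=a$, it follows that $\cD^{a+1}w_i/\pi_{a+1}=-\mu_i\,\cD^aw_i/\pi_a+o(1)$.
\item For $j>a$, we get $\cD^{j+1}w_i=O(\omega_a\pi_j)=o(\pi_{j+1})$.
\end{itemize}
Hence $\dist(z,\T)\to0$. Both spaces have dimension $m$, so the lemma follows.
\end{proof}

The next lemma passes from tangent vectors to differences of trajectories. Products and logarithms of weight vectors are taken coordinatewise.

\begin{lemma}[Chords]\label{lem:chord}
Fix $s$ and $\varepsilon\in(0,1)$. The convergent trajectories in $\cB$ with this value of $s$ split into countably many families, each with constants $T,\vartheta>0$, such that the following holds. If $\theta,\theta'$ are in one family, $t\ge T$ and $\norm{\log\pi(t)-\log\pi'(t)}_\infty\le\vartheta$, then
\begin{equation}\label{eq:z}
z(t)=G_{t,\pi(t)}(\theta'(t))-G_{t,\pi(t)}(\theta(t))
\end{equation}
satisfies $\dist(z,\T)\le\varepsilon\norm z$. Here $\pi,\T$ belong to $\theta$, and $\pi'$ belongs to $\theta'$.
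\end{lemma}

\begin{proof}
The manifolds $G_{t,p}(\cB)$ form a semialgebraic family with parameter $(t,p)$. Let $M$ be the constant of Theorem \ref{thm:qc} for $d=n(s+2)$. Partition the family into finitely many semialgebraic sets on which the projectors onto the tangent spaces of the fibers differ by at most $\varepsilon/(4M)$. Refine this partition by Theorem \ref{thm:qc}. Integration along the connecting path shows that a chord $y$ of a fiber of one piece is within $\varepsilon\norm y/4$ of the tangent space at either endpoint. We regard the pieces as sets of triples $(t,p,\theta)$. They are described by the signs of finitely many polynomials $Q$.

Fix a trajectory. Each function $c\mapsto Q(t,c\pi(t),\theta(t))$ is a polynomial in $c\in\R^{s+2}$ with coefficients in $\cK$. Either it is zero, or after division by its largest absolute coefficient it converges to a nonzero real polynomial. Choose a rational $c\in(1,2)^{s+2}$ at which none of these limits vanishes. Then there are a piece $\Sigma$, a rational $\vartheta>0$ and an integer $T$ such that
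\[
(t,p,\theta(t))\in\Sigma\qquad\text{whenever }t\ge T\text{ and }\norm{\log p-\log(c\pi(t))}_\infty\le\vartheta .
\]
By Lemma \ref{lem:tan}, we may enlarge $T$ so that the projectors onto $\T_t$ and $\T$ differ by at most $\varepsilon/2$ for $t\ge T$. Group the trajectories according to $(\Sigma,c,\vartheta,T)$.

For a pair as in the statement, both $(t,c\pi(t),\theta(t))$ and $(t,c\pi(t),\theta'(t))$ lie in $\Sigma$. Removing the factors $c_j\in(1,2)$ changes relative distances by at most a factor of two. So $\dist(z,\T_t)\le\varepsilon\norm z/2$, and the claim follows.
\end{proof}

\section{Missing Proofs}
\subsection{Proof of Proposition \ref{prop:base}}
\begin{proof}
The curve $(\theta(t),1/t)$ is a convergent gradient trajectory of $L(\theta)+y^3/3$. By Theorem \ref{thm:no}, every polynomial in $(t,\theta(t))$ has eventually constant sign. These germs form a ring closed under differentiation, so their quotients form a Hardy field. Let $\cK$ be its real closure. The trajectory eventually stays in one piece of any finite semialgebraic partition. Hence continuous semialgebraic functions of $\theta(t)$ are algebraic over this field and lie in $\cK$.

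1) The derivative of $f$ has eventually constant sign, so $f$ is eventually monotone.

2) If $\cD f$ had a nonzero limit, $|f|$ would grow at least like $\log t$. Thus $\cD f\to0$, and we iterate.

3) The function $\cD f/f=\cD\log|f|$ has a limit, which is finite because $\log|f|=O(\log t)$. The bounds on $\cD^jf$ follow by applying 2) to $\cD f/f$.

4) If $t\rho\not\to0$, then $c/t\le\rho\le t^{-\alpha}$ for large $t$. So $\cD\rho/\rho\to-\kappa$ for some $\kappa\in[\alpha,1]$. Write $\theta-\theta^*=\rho u$ with $\norm u=1$. By 2), $\cD\theta=\rho(-\kappa u+o(1))$, hence $g\sim\kappa\rho/t=O(\rho^2)$. By 3), $g$ varies by a bounded factor on $[t,2t]$. Therefore $L-L^*\ge\int_t^{2t}g^2=\Omega(tg^2)=\Omega(\rho g)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:avoid}}\label{app:avoid}
\begin{proof}
We consider only trajectories in $\cB$ with limit in $\cC$, and use the notation of Appendix \ref{app:aux}. Call a datum \emph{bad} in either of two cases:
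\begin{itemize}
\item[(i)] some $\mu_i<0$;
\item[(ii)] all $\mu_i\ge0$, and for some $i_0$ we have $\mu_{i_0}=0$ and $e_{i_0}\notin T_{\theta^*}\cC$.
\end{itemize}
We have $t_j\nabla^2L[\delta_j]=\sum_i\Lambda_i\ip{o_i}{\delta_j}^2$. If the datum is not bad, the lower limit of this sum is at least $\sum_i\mu_i\ip{e_i}{\delta}^2\ge0$. It can vanish only if $\delta\in\operatorname{span}\{e_i:\mu_i=0\}\subset T_{\theta^*}\cC$. So we must show that trajectories with bad data start in a null set.

The space of data is second countable. It therefore suffices to fix one bad datum $(\bar\theta,a,e,\mu)$ and treat the trajectories whose data have the same levels and lie in a small neighborhood of it. From now on $e_i,\mu_i,b_i,\T$ refer to this fixed datum.

\textbf{Step 1: constants.}
Let $\alpha$ be a \L ojasiewicz decay exponent near $\bar\theta$. Choose $\beta\ne0$ with $|\beta|$ smaller than every nonzero $|\mu_i|$, as follows.
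\begin{itemize}
\item In case (i), take $\beta>0$, and put $U=\{i:\mu_i<0\}$ and $\beta_0=\beta$.
\item In case (ii), take $-\alpha/(2m)<\beta<0$, and put $U=\{i:\mu_i=0\}$ and $\beta_0=\alpha/2$. Also fix a smooth function $\psi$ near $\bar\theta$ that vanishes on $\cC$ and has $d\psi(\bar\theta)e_{i_0}=1$.
\end{itemize}
Let $\nu_i=-\mu_i-\beta$ if $a(i)=0$, and $\nu_i=-\mu_i$ otherwise. Then $\nu_i>0$ for $i\in U$ and $\nu_i<0$ for $i\notin U$. We take $\gamma>0$ small and then $\varepsilon>0$ much smaller than $\gamma$, both depending only on the choices so far. The neighborhood of the datum is then chosen small in terms of $\varepsilon$.

Restrict to one family of Lemma \ref{lem:chord}, and put $\eta=\beta_0\vartheta/(8(s+2)\log3)$. By Proposition \ref{prop:base} and Lemma \ref{lem:tan}, a further countable subdivision provides a common $T\ge1$ and a common rational vector $\kappa$ such that, for all $t\ge T$:
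\begin{itemize}
\item[(a)] $\norm{\theta(t)-\bar\theta}\le\varepsilon$, $\rho(t)\le t^{-\alpha}$, and $\norm{\cD^j\theta}\le1$ for $1\le j\le s+1$;
\item[(b)] $\omega_j\ge1$ and $|\beta|+|\cD\log\pi_j|\le\varepsilon\omega_j$ for $1\le j\le s$;
\item[(c)] $\norm{\cD\log\pi-\kappa}_\infty\le\eta$;
\item[(d)] the projectors onto $\T_t$ and $\T$ differ by at most $\varepsilon$.
\end{itemize}
Let $S$ be the set of positions $\theta(T)$ of these trajectories. The time-$T$ flow is a diffeomorphism between open subsets of $\cB$, so it suffices to show that $S$ is null.

\textbf{Step 2: few histories of weights.}
Fix a large time $t_1$. By (c), each function $\tau\mapsto\log\pi(e^\tau)-\kappa\tau$ is $\eta$-Lipschitz. Its value at $\log T$ is uniformly bounded, because $1\le\omega_j(T)\le CT$. Sample it with step $\vartheta/(4\eta)$ on $[\log T,\log t_1]$, and round each coordinate down to a multiple of $\vartheta/4$. Each rounded sample leaves at most $3^{s+2}$ possibilities for the next. By the choice of $\eta$, the trajectories fall into $O(t_1^{\beta_0/2})$ classes. Within a class, $\norm{\log\pi-\log\pi'}_\infty\le\vartheta$ on all of $[T,t_1]$.

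\textbf{Step 3: an invariant cone.}
Take two distinct trajectories in one class. Define $z(t)$ by Eq.~\eqref{eq:z} and put $\xi_i=\ip{e_i}{z_{a(i)}}$. On $\T$, these functionals are the coordinates in the basis $b_i$. So Lemma \ref{lem:chord} and (d) give
\begin{equation}\label{eq:zxi}
z=\sum_i\xi_ib_i+O(\varepsilon\norm\xi_\infty)\qquad\text{on }[T,t_1].
\end{equation}
By the definition of $z$, we have exactly $\cD z_j=\omega_jz_{j+1}-(\cD\log\pi_j)z_j$. With (b) and $\pi_0=1$, the vector $\zeta=t^{-\beta}\xi$ therefore satisfies
\[
\cD\zeta_i=\omega_{a(i)}\big(\nu_i\zeta_i+O(\varepsilon\norm\zeta_\infty)\big).
\]
The implied constants here and in Eq.~\eqref{eq:zxi} depend only on the fixed datum. Since $\varepsilon$ is much smaller than $\gamma$, any coordinate with $|\zeta_i|\ge\frac\gamma2\norm\zeta_\infty$ strictly increases in absolute value if $i\in U$, and strictly decreases otherwise. Consequently the cone
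\[
\norm{\xi_{U^c}}_\infty<\gamma\norm{\xi_U}_\infty
\]
is forward invariant, and $\norm{\zeta_U}_\infty$ increases inside it. If the pair is in the cone at time $T$, we obtain
\begin{equation}\label{eq:growth}
\norm{\xi_U(T)}_\infty\le(t_1/T)^{-\beta}\norm{\xi_U(t_1)}_\infty .
\end{equation}

\textbf{Step 4: the separation at time $t_1$.}
In case (i), (a) and $\pi_j\ge1$ give $\xi(t_1)=O(1)$. The right side of Eq.~\eqref{eq:growth} is then at most $\Delta:=Ct_1^{-\beta}$.

In case (ii), every $i\in U$ has level $0$. Split each class into $O(t_1^{\alpha(|U|-1)})$ subclasses, on which each $\ip{e_i}{\theta(t_1)}$ with $i\in U\setminus\{i_0\}$ varies by at most $t_1^{-\alpha}$. For a pair in one subclass and in the cone, slot $0$ of Eq.~\eqref{eq:zxi} gives, at time $t_1$,
\[
\psi(\theta')-\psi(\theta)=\xi_{i_0}+O(t_1^{-\alpha})+O\big((\gamma+\varepsilon)\norm\xi_\infty\big).
\]
The left side is $O(t_1^{-\alpha})$ by (a), since both limits lie in $\cC$. Also $\norm\xi_\infty\le|\xi_{i_0}|+t_1^{-\alpha}$. As $\gamma$ and $\varepsilon$ are small, we get $\xi(t_1)=O(t_1^{-\alpha})$. The right side of Eq.~\eqref{eq:growth} is then at most $\Delta:=Ct_1^{|\beta|-\alpha}$. In this case we now call the subclasses classes.

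In both cases, the choice of $\beta$ and $\beta_0$ yields
\begin{equation}\label{eq:count}
(\text{number of classes})\cdot\Delta^{|U|}=O(t_1^{-\beta_0/2}).
\end{equation}

\textbf{Step 5: measure.}
Define $\chi:\cB\to\R^m$ by $\chi_i(\theta)=\ip{e_i}{F_{a(i)}(T,\theta)}$. By (a), $\chi(S)$ is bounded. By (d), $\chi$ is a local diffeomorphism at every point of $S$. The difference of $\chi_i$ between two points of $S$ is $\pi_{a(i)}(T)\xi_i(T)$, and $1\le\pi_j(T)\le C$.

A pair in one class is either outside the cone at time $T$, or satisfies $\norm{\xi_U(T)}_\infty\le\Delta$. So any two points $y,y'$ in the $\chi$-image of a class satisfy
\[
\norm{y_U-y'_U}_\infty\le C\norm{y_{U^c}-y'_{U^c}}_\infty+C\Delta,
\]
with $C$ independent of $t_1$. The closure of that image satisfies the same inequality, so by Fubini's theorem it has measure $O(\Delta^{|U|})$. Summing over classes by Eq.~\eqref{eq:count} and letting $t_1\to\infty$ shows that $\chi(S)$ is null. Hence $S$ is null.
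\end{proof}

\subsection{Proof of Lemma \ref{lem:slow}}\label{app:slow}
\begin{proof}
Suppose that $th\to0$ and $t\rho\not\to0$. By Proposition \ref{prop:base}, there is $c>0$ such that for large $t$,
\begin{equation}\label{eq:hyp}
0<g=O(\rho^2),\qquad L-L^*\ge c\rho g,\qquad h=o(g/\rho)=o(\rho).
\end{equation}
We show that no sequence $\theta\to\theta^*$ satisfies Eq.~\eqref{eq:hyp}, passing to subsequences freely.

Write $X=X_1X_0$, where $X_0$ has orthonormal rows and $X_1$ is injective. Up to a constant, $L$ is the composition of the surjective linear map $\theta\mapsto(W_1X_1,W_2,\dots,W_N)$ with the whitened loss for the target $Z=YX_0^\top$. The trajectory moves orthogonally to the kernel of this map, so $\rho,g,h$ change only by bounded factors. We may thus assume $\ell(W)=\frac12\norm{W-Z}^2$, so that $R=W-Z$. Let $k=\rank W^*$.

\textbf{Step 1: reduction to $W-W^*=o(\rho)$.}
Let $(\theta-\theta^*)/\rho\to y$. Then $(W-W^*)/\rho\to E=Jy$, where $J$ is the differential of the product map at $\theta^*$. If $R^*=0$, then $J^\top Jy=\nabla^2L(\theta^*)y=\lim\nabla L/\rho=0$. So $E=0$, as required.

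Let $R^*\ne0$. Suppose that $\sigma=s_{k+1}(W)$ is positive, with left and right singular vectors $u,v$. Choose unit vectors $a,b$ with $a^\top Rb=-s_1(R)$. The bounded direction with last layer $au^\top W_N$, first layer $W_1vb^\top$ and all other layers zero has Hessian value
\[
\sigma^2\norm{av^\top+ub^\top}^2+2\sigma a^\top Rb\le4\sigma^2-2\sigma s_1(R).
\]
Hence $\sigma=O(h)=o(\rho)$, so $E$ is tangent to $\cM_k$.

In singular bases write $W^*=\diag(S_1,0)$ and $R^*=\diag(0,R_2)$. Then $E_{22}=0$. Dividing Eq.~\eqref{eq:RW} by $\rho$ and passing to the limit gives
\[
E_{11}=0,\qquad E_{21}S_1+R_2E_{12}^\top=0,\qquad S_1E_{12}+E_{21}^\top R_2=0 .
\]
Let $A_N$ and $A_0$ be the skew matrices with zero diagonal blocks and lower left blocks $E_{21}S_1^{-1}$ and $E_{12}^\top S_1^{-1}$. These equations give $E=A_NW^*-W^*A_0$ and $A_NZ=ZA_0$. The substitution $W_N\mapsto e^{-\rho A_N}W_N$, $W_1\mapsto W_1e^{\rho A_0}$ is therefore an isometry that preserves $L$, and so also $g$ and $h$. We make this substitution and keep the old value of $\rho$. Now
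\[
\theta-\theta^*=O(\rho),\qquad W-W^*=o(\rho).
\]

\textbf{Step 2: a consequence of convexity.}
Let $\Pi$ be the orthogonal projector onto $\ker W^*$. We claim that
\begin{equation}\label{eq:flux}
\ip{R}{W\Pi}\ge(c-o(1))\rho g .
\end{equation}
Let $U\Sigma V^\top$ be the rank-$k$ truncated SVD of $W$. By Eq.~\eqref{eq:RW}, both $RV$ and $R^\top U$ are $O(g)$, so $Z^\top ZV=V\Sigma^2+O(g)$. The $j$-th column of $V$ is thus within $O(g)$ of the eigenspace of the fixed matrix $Z^\top Z$ for the eigenvalue $s_j(W^*)^2$. It follows that $\norm{ZV}^2=\norm{W^*}^2+O(g^2)$. Since $2L^*=\norm Z^2-\norm{W^*}^2$,
\[
\ell(WVV^\top)=\tfrac12\big(\norm{RV}^2+\norm Z^2-\norm{ZV}^2\big)=L^*+O(g^2).
\]
Convexity of $\ell$ gives $\ip{R}{W(I-VV^\top)}\ge L-L^*-O(g^2)$. Finally, $I-VV^\top-\Pi=O(\norm{W-W^*})=o(\rho)$ and $W^\top R=O(g)$. This proves Eq.~\eqref{eq:flux}.

\textbf{Step 3: strings.}
The $i$-th layer is the direct sum of
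\[
W_i^*\cdots W_1^*(\ker W^*)^\perp\qquad\text{and}\qquad\{x:W_N^*\cdots W_{i+1}^*x\perp\operatorname{range}W^*\}.
\]
The maps $W_i^*$ respect this splitting. Decompose both parts into strings, and use the resulting bases as coordinates. For a string $\sa$, write $i\in\sa$ if it has a vector in layer $i$. Call a string \emph{left} if it meets layer $0$ but not layer $N$, \emph{inner} if it meets neither, and \emph{terminal} if it meets layer $N$. By construction, $\Pi$ is the coordinate projection of layer $0$ onto the left strings.

The matrix $W_i$ has an entry from $\sa$ to $\sfb$ when $i-1\in\sa$ and $i\in\sfb$. For $\sa\ne\sfb$ this entry vanishes at $\theta^*$. Let $x_i$ be the limit of the entry divided by $\rho$, and let $p_i$ be the limit of the corresponding partial derivative of $L$ divided by $g$. Set both to zero when the entry does not exist, and define
\[
\Phi(\sa,\sfb)=\sum_{i=1}^Np_ix_i .
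\]

Let $0<i<N$ lie in both strings, and let $B$ be the elementary matrix of layer $i$ that sends the vector of $\sa$ to that of $\sfb$. The loss is invariant under $(W_i,W_{i+1})\mapsto(e^{sB}W_i,W_{i+1}e^{-sB})$. Differentiating, dividing by $g$ and passing to the limit gives
\begin{equation}\label{eq:gauge}
p_i=p_{i+1}\qquad(0<i<N,\ i\in\sa,\ i\in\sfb).
\end{equation}
The indices for which the entry exists form an interval $[i_0,i_1]$, and Eq.~\eqref{eq:gauge} shows that $p_i$ is constant on it. If the interval is empty, $\Phi(\sa,\sfb)=0$. The same holds in three further cases.
\begin{itemize}
\item \emph{$\sa$ is terminal and $\sfb$ is not.} Then $i_1<N$ is the last layer of $\sfb$ and lies in $\sa$. So $p_{i_1}=p_{i_1+1}=0$.
\item \emph{$\sa$ is inner and $\sfb$ is left.} Then $i_0-1>0$ is the first layer of $\sa$ and lies in $\sfb$. So $p_{i_0}=p_{i_0-1}=0$.
\item \emph{$\sa$ is left and $\sfb$ is terminal.} Then $\sum_ix_i$ is the limit of the entry of $(W-W^*)/\rho$ from $\sa$ to $\sfb$. It is zero by Step 1.
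\end{itemize}

\textbf{Step 4: two rescalings.}
Let $\Phi_0$ be the sum of $\Phi(\sa,\sfb)$ over left $\sa$ and inner $\sfb$.

Multiply all entries from left to non-left strings by $e^s$, and all entries from non-left to left strings by $e^{-s}$. This changes $W$ to $We^{s\Pi}$. Differentiate the loss at $s=0$ and use the three cases of Step 3. With Eq.~\eqref{eq:flux}, we obtain
\[
\Phi_0=\lim\frac{\ip{R}{W\Pi}}{\rho g}\ge c .
\]

Next let $\theta_{\rm in}$ consist of the entries of $\theta$ from non-inner to inner strings, and $\theta_{\rm out}$ of those from inner to non-inner strings. Both are $O(\rho)$. The curve
\[
\theta+(e^s-1)\theta_{\rm in}+(e^{-s}-1)\theta_{\rm out}
\]
only rescales basis vectors of hidden layers, so $L$ is constant on it. Its first and second derivatives at $s=0$ give
\[
\ip{\nabla L}{\theta_{\rm in}}=\ip{\nabla L}{\theta_{\rm out}},\qquad
\nabla^2L[\theta_{\rm in}-\theta_{\rm out}]=-2\ip{\nabla L}{\theta_{\rm in}} .
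\]
By the first case of Step 3, $\ip{\nabla L}{\theta_{\rm in}}/(\rho g)\to\Phi_0\ge c$. Thus a direction of length $O(\rho)$ has Hessian value at most $-c\rho g$. This gives $h=\Omega(g/\rho)$, contradicting Eq.~\eqref{eq:hyp}.
\end{proof}

\end{document}
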